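# On the Regularization Threshold for Finite-Sample Identifiability of Contrastive Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized contrastive learning (GCL) identifies the sources in nonlinear independent component analysis (nICA) when the encoder is a diffeomorphism and the population loss is minimized exactly. Practical encoders are not diffeomorphisms, and with finitely many samples the capacity of the network must be controlled. We show that the form of this control decides whether the sources are recovered, and we find the exact boundary.

Each source traces a curve in the space of logits, and so does each head of the GCL discriminator. We penalize the sum of the $p$th powers of the head lengths. The cases $p=1$ and $p=2$ correspond to lasso and ridge penalties on the output weights. Let $\rho$ be the ratio of the largest to the smallest length of a source curve. Set $\rho_p=\infty$ for $p\le1$, and for $p>1$ let $\rho_p$ be the positive root of $\rho^p+1=2(1+\rho/2)^p$.

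If $\rho<\rho_p$, every empirical minimizer recovers the sources, with mean squared error of the order of the classifier's estimation plus approximation error. The encoder need not be invertible or continuous, and the mixing can be any measurable injection. If $\rho>\rho_p$, every minimizer over an expressive class stays entangled, although its excess risk tends to zero. The threshold does not depend on the number of sources. In particular, the lasso always identifies, while ridge fails once $\rho>2+\sqrt6$.

## 1. Introduction

Statistical independence alone cannot undo an unknown nonlinear mixing (Hyvärinen & Pajunen, 1999). An observed auxiliary variable changes this. Hyvärinen et al. (2019) trained a discriminator, consisting of an encoder and one head per feature, to tell true pairs of data and auxiliary variable from shuffled pairs. At the population optimum, a smooth invertible encoder returns the sources up to order and componentwise transformations.

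Lyu and Fu (2022) asked whether this survives finite samples and approximation error. They bounded cross-derivatives of the map from features to sources, in terms of the complexity and expressiveness of the network. Their analysis assumes an invertible encoder and a bound on fourth derivatives. As they note, the networks actually trained are generic ones. Moreover, cross-derivatives vanish for every linear mixture of the sources, so they do not by themselves bound the recovery error.

We study the recovery error of generic networks directly. In this setting the loss has entangled global minimizers, in which a feature carries different sources on different parts of the data. The regularizer chooses between these and the true solution, and its choice persists as the regularization weight tends to zero. The question is therefore which regularizers preserve identifiability.

### 1.1. Contributions

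We answer this question for penalties on powers of the head lengths, with any number of sources.

- **Below the threshold**, the sources are recovered at the rate at which the classifier is learned. The constant depends on neither the mixing function nor the encoder class.
- **Above the threshold**, the estimator is a consistent classifier, yet all its minimizers have recovery error bounded away from zero. This holds for every model above the threshold, even with identity mixing.

The proof treats a discriminator as a cover of the true logit manifold by a Minkowski sum of curves. We reduce exact covers to a matching problem, which gives the threshold. We then prove a stability inequality that involves no derivative of the encoder.

### 1.2. Notation

We write $a_+=\max(a,0)$ and $a_-=(-a)_+$. For a set $A$, $|A|$ is its Lebesgue measure, or its cardinality if it is a set of indices. The space $\mathcal H$ consists of the mean-zero functions in $L^2(P_u)$, with norm $\|\cdot\|$. Positive constants $c,C$ may change between lines. They depend only on the law of $(s,u)$, the exponent $p$, and the logit bound $\alpha$ below.

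## 2. Background

### 2.1. nICA with an Auxiliary Variable

Let $u$ be an observed random vector with law $P_u$. Let $s$ take values in a compact box $\Omega\subset\mathbb R^D$, where $D\ge2$, and suppose that

$$x=g(s),\qquad \log p(s\mid u)=\sum_{i=1}^D q_i(s_i,u).\tag{1}$$

The functions $q_i$ are bounded, and $g:\Omega\to\mathbb R^M$ is any Borel injection. Define the *source curves* and their sum by

$$\Gamma_i(t)=q_i(t,\cdot)-\mathbb E_u\,q_i(t,u)\in\mathcal H,\qquad \Gamma(s)=\sum_i\Gamma_i(s_i).$$

**Assumption 2.1 (Variability).**

1. The curves are $C^2$, and the $2D$ vectors $\Gamma_i'(s_i),\Gamma_i''(s_i)$ are linearly independent for every $s\in\Omega$.
2. $\Gamma$ is injective. Equivalently, the law of $u$ given $s$ determines $s$.
3. Each source curve meets each of its own nonzero translates in a set of zero length.

The first condition is the usual variability assumption. The other two are global conditions on the sources, which we use because nothing is assumed about the encoder.

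**Example - Gaussian Sources.** Let $q_i(t,u)=\theta_{i0}(u)+\theta_{i1}(u)t+\theta_{i2}(u)t^2$ on a bounded interval. Suppose the $2D$ functions $\theta_{i1},\theta_{i2}$ are linearly independent modulo constants, as in Khemakhem et al. (2020). The source curves are then parabolic arcs in independent planes, so Assumption 2.1 holds.

The length $L_i$ of $\Gamma_i$ measures how strongly source $i$ is tied to $u$. The *dynamic range* of the model is

$$\rho=L_{\max}/L_{\min}.$$

A componentwise smooth change of coordinates only reparametrizes the curves, and it changes squared recovery errors by a bounded factor. We therefore use arc length throughout, so that $\Omega=\prod_i[0,L_i]$ and $\|\Gamma_i'\|=1$.

### 2.2. GCL-Based nICA

Draw a label $d\in\{\pm1\}$ uniformly. Draw $z=(x,u)$ from the joint law if $d=1$, and from the product of the marginals otherwise. A *learner* is a function

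$$r(x,u)=b(x)+\sum_{j=1}^D\Phi_j(h_j(x))(u).\tag{2}$$

The encoder $h$ and the offset $b$ are measurable. Each *head* $\Phi_j:\mathbb R\to\mathcal H$ is a continuous curve of finite length $\Lambda_j$. The offset absorbs the terms that do not depend on $u$.

The logistic loss $\mathcal L(r)=\mathbb E\log(1+e^{-dr(z)})$ is minimized by

$$r^\star(x,u)=\log p(s\mid u)-\log p(s)=b^\star(x)+\Gamma(s)(u).$$

We write $\mathcal E(r)=\mathcal L(r)-\mathcal L(r^\star)$ for the excess risk, and $\widehat{\mathcal L}$ for the average loss on $N$ i.i.d. samples. All learners, including $r^\star$, satisfy $|r|\le\alpha$.

Hyvärinen et al. (2019) proved that $r=r^\star$ forces separation of the sources when all maps are smooth and $h\circ g$ is a diffeomorphism. We do not use that theorem.

## 3. Finite-Sample Analysis of Regularized GCL

We measure the recovery error modulo the usual ambiguities:

$$\operatorname{Err}(h)=\min_{\pi}\ \inf_{\sigma_1,\dots,\sigma_D}\ \sum_i\mathbb E\big|s_i-\sigma_i(h_{\pi(i)}(x))\big|^2.$$

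Here $\pi$ is a permutation and each $\sigma_i$ is monotone. The loss alone does not control this error.

**Fact 3.1 (Split Solution).** *There is a learner with $\mathcal E=0$ and $\operatorname{Err}>0$. Its head lengths are the $L_i$, except that $L_{\max}$ and $L_{\min}$ are both replaced by $L_{\max}/2+L_{\min}$.*

**Proof.** Label the sources so that $L_1=L_{\max}$ and $L_2=L_{\min}$, and put $a=L_1/2$. Define

$$\Phi_1(y)=\begin{cases}\Gamma_1(y),&0\le y\le a,\\ \Gamma_1(a)+\Gamma_2(y-a)-\Gamma_2(0),&a\le y\le a+L_2,\end{cases}$$

$$\Phi_2(y)=\begin{cases}\Gamma_2(-y),&-L_2\le y\le 0,\\ \Gamma_2(0)+\Gamma_1(a+y)-\Gamma_1(a),&0\le y\le a.\end{cases}$$

Let $(h_1,h_2)=(s_1,-s_2)$ if $s_1\le a$, and $(h_1,h_2)=(a+s_2,s_1-a)$ otherwise. For $j\ge3$ take $h_j=s_j$ and $\Phi_j=\Gamma_j$. Extend the heads by constants and set $b=b^\star$.

On both halves of $\Omega$ the head outputs sum to $\Gamma(s)$. However, $\mathbb E\operatorname{Var}(s_1\mid h_j)>0$ for every $j$. ∎

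This encoder is injective, and it is affine in $s$ on each half of $\Omega$. The split solution uses more total length than the true one, but spreads it evenly over two heads. A convex penalty may therefore prefer it.

For $p>0$, let

$$J_p(r)=\sum_j\Lambda_j^p,\qquad J^\star=\sum_iL_i^p,$$

and let $J^\sharp$ be the value of $J_p$ at the split solution. Then

$$J^\star-J^\sharp=L_{\min}^p\,f_p(\rho),\qquad f_p(\rho)=\rho^p+1-2(1+\rho/2)^p.$$

For $p\le1$, concavity gives $f_p<0$, and we set $\rho_p=\infty$. For $p>1$, the function $f_p$ starts at $-1$, decreases on $[0,2]$, and then increases to infinity. We call its unique positive root $\rho_p$. In both cases, $J^\sharp<J^\star$ exactly when $\rho>\rho_p$.

**Assumption 3.2 (Regularizer).** The learner is chosen from a class $\mathcal R$, with a regularizer $J$ satisfying $J\ge J_p$. The approximation error is

$$\nu=\inf\{\mathcal E(r):\ r\in\mathcal R,\ J(r)\le\min(J^\star,J^\sharp)\}.$$

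**Example - Lasso and Ridge.** Take heads with one hidden layer,

$$\Phi_j(y)=a_{j0}+\sum_{k=1}^m a_{jk}\,\zeta(\beta_{jk}y+\beta'_{jk}),\qquad \zeta(t)=\min(1,t_+),\quad a_{jk}\in\mathcal H.$$

Since $\Lambda_j\le\sum_{k\ge1}\|a_{jk}\|$, the regularizer $J=m^{p-1}\sum_{j,k\ge1}\|a_{jk}\|^p$ satisfies Assumption 3.2 for $p\ge1$. It is the group lasso on the output weights when $p=1$, and ridge when $p=2$.

Given a target curve of length $L$, take the $a_{jk}$ to be the chords of $m$ equal arcs. This head costs at most $L^p$ and has error $O(1/m)$. Hence, for $\alpha$ large enough, $\nu\to0$ as $m$ grows and the classes for $h$ and $b$ become dense in $L^2$.

The norm uses $P_u$, which is known in time-contrastive learning (Hyvärinen & Morioka, 2016). Any equivalent Hilbert norm can replace it, provided the $L_i$ are measured in that norm too.

Our first lemma shows that below the threshold, every other exact solution is more expensive than the true one.

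**Lemma 3.3 (Cheapest Exact Heads).** *Let $\rho<\rho_p$. Let $\Phi_j:[0,1]\to\mathcal H$ be Lipschitz curves with images $\mathcal C_j$ and lengths $\Lambda_j$. Suppose that*

$$\Gamma(\Omega)\subset\mathcal C_1+\dots+\mathcal C_D\qquad\text{and}\qquad\sum_j\Lambda_j^p\le J^\star.$$

*Then, after relabeling, $\Phi_j$ is a monotone parametrization of $\Gamma_j+c_j$, where $\sum_jc_j=0$.*

The proof is in Appendix B. The next lemma, proved in Appendix C, makes this quantitative.

**Lemma 3.4 (Stability).** *Let $\rho<\rho_p$. For every learner, the excess penalty $\eta=J_p(r)-J^\star$ satisfies*

$$\operatorname{Err}(h)+\eta_-^3\le C\big(\mathcal E(r)+\eta_+^3\big).\tag{3}$$

By Fact 3.1, inequality (3) fails for $\rho\ge\rho_p$. It therefore holds **if and only if** $\rho<\rho_p$.

The linear dependence on $\mathcal E$ is also optimal. To see this, keep the true heads and shift the first feature by a small $\beta$ whenever $s_2>L_2/2$. Adjust the offset so that $r$ is $r^\star$ evaluated at the shifted source, clipped to $\Omega$. Then $\eta=0$ and $\mathcal E\le C\beta^2$, while $\operatorname{Err}\ge c\beta^2$.

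For the converse we need the following lemma, proved in Appendix D.

**Lemma 3.5 (Separation Needs Length).** *Suppose a sequence of learners has bounded head lengths, $\mathcal E\to0$ and $\operatorname{Err}\to0$. Then, along a subsequence and after relabeling, $\lim\Lambda_j\ge L_j$ for all $j$.*

Let $\mathfrak R_N$ be the Rademacher complexity of $\mathcal R$. Let $\mathcal N$ be its covering number at radius $1/N$ in the supremum norm, which may be infinite.

**Theorem 3.6 (Main Result).** *Assume (1) and Assumptions 2.1 and 3.2. Let $\lambda>0$, $\delta\in(0,1)$ and*

$$\varepsilon\ \ge\ \nu+\min\Big\{\mathfrak R_N+\sqrt{\tfrac{\ln(2/\delta)}{N}},\ \ \tfrac{\ln(2\mathcal N/\delta)}{N}\Big\}.$$

*With probability at least $1-\delta$, the following holds for every $\widehat r\in\mathcal R$ that minimizes $\widehat{\mathcal L}+\lambda J$ to within $\varepsilon$. Here $\widehat h$ denotes its encoder.*

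*(a) If $\rho<\rho_p$, then*

$$\operatorname{Err}(\widehat h)\le C\big(\varepsilon+\lambda^{3/2}+(\varepsilon/\lambda)^3\big).$$

*(b) If $\rho>\rho_p$, $\lambda\le c$ and $\varepsilon\le c\lambda$, then*

$$\mathcal E(\widehat r)\le C\lambda\qquad\text{but}\qquad\operatorname{Err}(\widehat h)\ge c.$$

*In particular, for $\lambda=\varepsilon^{2/3}$ and all small $\varepsilon$, the error is at most $C\varepsilon$ below the threshold and at least $c$ above it.*

Part (a) turns the standard bounds for the classification problem into bounds of the same order for source recovery. For example, a network class with $\ln\mathcal N=O(P\ln N)$ gives $\operatorname{Err}=O(\nu+P\ln N/N)$ at fixed confidence. For $p\le1$ this holds for every model satisfying Assumption 2.1.

Part (b) describes a cost of expressiveness that is distinct from overfitting, since it remains with infinite data. Hard caps on each head can have the same effect. Suppose that $\rho>2$ and that only one source has length $L_{\max}$. A cap on the $\Lambda_j$ slightly below $L_{\max}$ still admits the split solution. By Lemma 3.5, all nearly optimal learners under that cap are entangled.

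**Proof Sketch.** First, in an exact cover, almost every point is produced by matching the sources to the heads. Each head contains a translated piece of the source curve matched to it.

Second, the matchings decompose into blocks. A block in which $n$ sources share $n$ heads needs extra length at least $(n-1)L_{\min}$. A power-mean inequality shows that no block is profitable until a block of size two is. This gives $\rho_p$.

Third, compactness places nearly optimal heads close to the source curves. A four-point difference argument then bounds the recovery error outside small exceptional parts of the heads. The size of those parts is controlled by the excess risk and the excess length.

Finally, a standard oracle inequality bounds the excess risk and the excess penalty together. The full proof is in Appendix E. ∎

## 4. Related Works

The closest work is Lyu and Fu (2022). They bound squared cross-derivatives by the square root of the estimation plus approximation error, for invertible learners with a fourth-derivative bound. Our passage from excess risk to squared logit error follows theirs. Our four-point argument is related to their numerical cross-derivative, but uses a step of fixed size. Jiang (2026) states fast rates for unregularized GCL, with smooth bi-Lipschitz mixing and an encoder class of complexity $O(\sqrt{D/N})$. Approximate identifiability is also studied by Buchholz and Schölkopf (2024) for nearly isometric mixing, and by Nelson et al. (2026).

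Lachapelle et al. (2023) identify additive decoders that are diffeomorphisms. They separate local from global disentanglement, and observe that the permutation can change between components of a disconnected support. Fact 3.1 is in the same spirit, on a connected support. Fel et al. (2025) point out that Minkowski decompositions of representations are not unique in general.

The idea that a cost on a representation selects its factors appears in Whittington et al. (2023), for nonnegative codes. Elhage et al. (2022) and Mencattini et al. (2026) show that limits on dimension or rate can favor units that serve several features. In Theorem 3.6(b) this happens with one feature per source and a vanishing penalty. Length constraints are classical for principal curves (Kégl et al., 2000).

Our proofs borrow Lipschitz truncation from the calculus of variations (Acerbi & Fusco, 1984; Friesecke et al., 2002). The block decomposition is in the spirit of Dulmage and Mendelsohn (1958). To our knowledge, the threshold $\rho_p$ and inequality (3) are new.

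## 5. A Worked Example

The threshold is $\rho_2=2+\sqrt6\approx4.45$ for ridge. It tends to $2$ as $p\to\infty$, and to infinity as $p\downarrow1$.

Consider two truncated Gaussian sources and five time segments, with identity mixing. Scale the natural parameters so that $L_1=10$ and $L_2=1$. Both solutions below have zero excess risk.

| Solution | Head lengths | $J_1$ | $J_2$ |
|---|---|---|---|
| True | $10,\ 1$ | $11$ | $101$ |
| Split | $6,\ 6$ | $12$ | $72$ |

The lasso prefers the true solution to the split one, and by Lemma 3.3 to every other exact solution. Under ridge, Lemma 3.5 shows that separation costs at least $101$ in the limit, while $72$ is attainable. The same architecture and data therefore give consistent source recovery under one penalty and inconsistent recovery under the other.

## 6. Conclusion

For expressive encoders, identifiability of length-regularized GCL is decided by comparing two numbers: the dynamic range $\rho$ of the sources and the threshold $\rho_p$ of the penalty. Below the threshold, the sources are recovered at the classification rate. Above it, every minimizer fails to recover them.

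The analysis assumes bounded sources, a known number of sources and global optimization. It does not cover penalties on the roughness of the encoder. The constants come from compactness and are not explicit, so their dependence on $D$ remains open.

## Appendix A. Preliminaries

We write $h(s)$ for $h(g(s))$. This is an arbitrary measurable function of $s$, so no constant depends on $g$. The density of $s$ is bounded above and below. Expectations of functions of $s$ are therefore taken under the uniform law on $\Omega$, which changes only constants.

### A.1. The Logit Error

Put $e(s)=\sum_j\Phi_j(h_j(s))-\Gamma(s)$. Given $z$, the expected loss has zero derivative at $r^\star(z)$. Its second derivative is at least $e^\alpha/(1+e^\alpha)^2$ on $[-\alpha,\alpha]$. Hence $\mathbb E(r-r^\star)^2\le C\mathcal E$. Restricting to shuffled pairs and centering in $u$ gives

$$\mathbb E\|e\|^2\le C\,\mathbb E(r-r^\star)^2\le C\mathcal E.\tag{4}$$

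### A.2. Consequences of Variability

Since $\Gamma$ is an injective immersion of a compact box,

$$\|\Gamma(s)-\Gamma(s')\|\ge c|s-s'|.\tag{5}$$

There is also $\ell_0>0$ such that, for $|s-s'|_\infty\le\ell_0$ and all $a,a'\in\mathbb R^D$,

$$\Big\|\sum_i\big(a_i\Gamma_i'(s_i)-a_i'\Gamma_i'(s_i')\big)\Big\|\ge c\sum_i\big(|a_i-a_i'|+|a_i|\,|s_i-s_i'|\big).\tag{6}$$

Indeed, the $i$th term equals $(a_i-a_i')\Gamma_i'(s_i')+a_i(s_i-s_i')(\Gamma_i''(s_i')+o(1))$, uniformly as $\ell_0\to0$. The independence in Assumption 2.1 is uniform by compactness.

### A.3. Limits of Learners

Consider a sequence of learners with bounded head lengths and $\mathcal E\to0$. We suppress the sequence index. Reparametrize each head on $[0,1]$ with constant speed $\Lambda_j$. Its input becomes $t_j(s)\in[0,1]$, a nondecreasing function of $h_j(s)$.

Translate the heads by vectors with zero sum, so that $\Phi_j(0)=0$ for $j\ge2$. By (4), the first head is then bounded as well. A diagonal argument gives a subsequence with the following properties:

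- $\Lambda_j\to\Lambda_j^\infty$, and $e(s)\to0$ for almost every $s$.
- $\Phi_j(t)\rightharpoonup\Phi_j^\infty(t^\infty)$ weakly whenever $t\to t^\infty$, where $\Phi_j^\infty$ is $\Lambda_j^\infty$-Lipschitz.
- $\Phi_j'\rightharpoonup(\Phi_j^\infty)'$ weakly in $L^2$.

For almost every $s$, a limit point of $t(s)$ shows that $\Gamma(s)$ lies in the Minkowski sum of the limit curves. That sum is compact, so it contains all of $\Gamma(\Omega)$.

## Appendix B. Proof of Lemma 3.3

For $c\in\mathcal H$, let $A_{ij}^c=\{t\in[0,L_i]:\Gamma_i(t)+c\in\mathcal C_j\}$. Call this set *essential* if it has positive measure. Let $A_{ij}$ be the union of the essential sets $A_{ij}^c$.

By injectivity of $\Gamma$, translates of two different source curves share at most one point. Distinct translates of one curve share zero length. Hence there are countably many essential sets, and

$$\sum_i|A_{ij}|\le\sum_{i,c}|A_{ij}^c|\le\Lambda_j.\tag{7}$$

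### B.1. Almost Every Point Comes from a Matching

We claim that for almost every $s$ there are a permutation $\pi$ and vectors $c_i$ such that

$$\sum_ic_i=0,\qquad s_i\in A_{i\pi(i)}^{c_i},\qquad A_{i\pi(i)}^{c_i}\text{ is essential for all }i.\tag{8}$$

Let $G$ be the compact set of $y\in[0,1]^D$ with $\sum_j\Phi_j(y_j)\in\Gamma(\Omega)$. Define $v:G\to\Omega$ by $\Gamma(v(y))=\sum_j\Phi_j(y_j)$. This map is onto, and it is Lipschitz by (5). Extend it to a Lipschitz map on $\mathbb R^D$. At almost every $y\in G$, all these maps are differentiable and

$$\Phi_j'(y_j)=\sum_i\partial_jv_i(y)\,\Gamma_i'(v_i(y))\qquad\text{for all }j.\tag{9}$$

Let $G_0$ be the set of such points at which the Jacobian of $v$ is invertible. Let $G_1\subset G_0$ consist of the points at which $G_0$ has density one along every coordinate line. By Fubini's theorem, $G_0\setminus G_1$ is null. By the area formula, $v(G_1)$ has full measure in $\Omega$.

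Fix $y\in G_1$ and put $s=v(y)$. Since the Jacobian is invertible, some permutation $\pi$ has $\partial_{\pi(k)}v_k(y)\ne0$ for all $k$. Put $c_i=\Phi_{\pi(i)}(y_{\pi(i)})-\Gamma_i(s_i)$. These vectors sum to zero, and $s_i\in A_{i\pi(i)}^{c_i}$.

Let $y'\in G_0$ be close to $y$ and differ from it only in coordinate $j=\pi(i)$. Put $s'=v(y')$. For $k\ne i$, equation (9) at $y$ and at $y'$ gives two expansions of the same vector $\Phi_{\pi(k)}'(y_{\pi(k)})$. By (6), $s_k'=s_k$. Thus $s'$ differs from $s$ only in coordinate $i$, and so

$$\Phi_j(y_j')=\Gamma_i(s_i')+c_i.$$

These values $y_j'$ form a set of positive measure, on which $\Phi_j'\ne0$ by (9). Their image under $\Phi_j$ therefore has positive length. Hence $A_{ij}^{c_i}$ is essential, which proves (8).

### B.2. Decomposition into Blocks

Define the *list* $F_i(t)=\{j:t\in A_{ij}\}$. Let $\mathcal F_i$ be the family of lists that occur on a set of positive measure. A *selection* is a choice of one list $F_i\in\mathcal F_i$ for each $i$.

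Let $I$ be a set of sources and $K$ a set of heads. Call $(I,K)$ *closed* if every selection admits a bijection $\pi:I\to K$ with $\pi(i)\in F_i$. Each selection occurs on a product set of positive measure. By (8), the pair consisting of all sources and all heads is closed.

Suppose that a closed pair with $|I|=n$ has a selection with $\sum_{i\in I}|F_i\cap K|\le2n-2$. The corresponding bipartite graph has $2n$ vertices, so it is disconnected. It has a perfect matching, so each component is balanced. Split it into two nonempty unions of components, $(I_1,K_1)$ and $(I_2,K_2)$.

Keep the lists on $I_2$ fixed and change those on $I_1$ arbitrarily. Any matching of $I$ onto $K$ still sends $I_2$ onto $K_2$, and hence $I_1$ onto $K_1$. Thus $(I_1,K_1)$ is closed. By symmetry, so is $(I_2,K_2)$.

Repeating this step partitions the sources and the heads into closed pairs, which we call *blocks*. In a block of size $n$, the numbers $k_i=\min_{F\in\mathcal F_i}|F\cap K|$ satisfy $k_i\ge1$ and $\sum_{i\in I}k_i\ge2n-1$. By (7),

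$$\sum_{j\in K}\Lambda_j\ \ge\ \sum_{i\in I}\int_0^{L_i}|F_i(t)\cap K|\,dt\ \ge\ \sum_{i\in I}L_i+(n-1)L_{\min}.\tag{10}$$

### B.3. The Cost of a Block

We show that every block with $n\ge2$ satisfies

$$\sum_{j\in K}\Lambda_j^p>\sum_{i\in I}L_i^p.\tag{11}$$

**Case $p\le1$.** Fix one matching of $I$ onto $K$ for each selection. For uniform $s$, let $P_{ij}$ be the probability that $i$ is matched to $j$. The matrix $P$ is doubly stochastic, and $P_{ij}L_i\le|A_{ij}|$. Thus $\Lambda_j\ge\sum_{i\in I}P_{ij}L_i$. By (10), at least one of these inequalities is strict. Concavity of $t^p$ now gives (11).

**Case $p>1$.** Measure lengths in units of $L_{\min}$. For $\ell\in[1,\rho]^n$, let $M_p(\ell)=(n^{-1}\sum_i\ell_i^p)^{1/p}$. By (10) and Jensen's inequality, it suffices to prove

$$M_p(\ell)-M_1(\ell)<1-1/n\qquad\text{on }[1,\rho]^n.$$

The left side is convex, so it is maximized at a vertex. If a fraction $\theta$ of the coordinates of that vertex equal $\rho$, its value is

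$$H(\theta)=\big(1+\theta(\rho^p-1)\big)^{1/p}-1-\theta(\rho-1).$$

The function $H$ is concave and vanishes at $0$ and $1$. The condition $\rho<\rho_p$ says exactly that $H(1/2)<1/2$. For $1/n\le\theta\le1-1/n$, concavity gives

$$H(\theta)\le2\max(\theta,1-\theta)\,H(1/2)<1-1/n.$$

This proves (11).

### B.4. The Equality Case

A block of size one has $\Lambda_j\ge L_i$ by (10). Since $\sum_j\Lambda_j^p\le J^\star$, inequality (11) forces every block to have size one. After relabeling, $|A_{jj}|=\Lambda_j=L_j$.

By (7), $A_{ij}$ is empty for $i\ne j$, and the essential sets $A_{jj}^c$ partition $[0,L_j]$ up to null sets. Thus $\pi$ is the identity in (8), and $c_j$ is a function of $s_j$ alone. Since $\sum_jc_j(s_j)=0$ almost everywhere, each $c_j$ is almost everywhere constant.

The compact connected set $\mathcal C_j$ therefore contains the arc $\Gamma_j+c_j$. A point off that arc would add positive length, so $\mathcal C_j$ equals the arc. A path that covers an arc and has the same length traverses it monotonically. ∎

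## Appendix C. Proof of Lemma 3.4

If (3) fails, there is a sequence of learners for which the ratio of its left side to $\mathcal E+\eta_+^3$ tends to infinity. The left side is bounded, so $\mathcal E\to0$ and $\eta_+\to0$. It suffices to prove (3), with some constant, along a subsequence.

### C.1. Reduction to Nearby Heads

Apply Appendix A.3 and Lemma 3.3. After relabeling, $\Lambda_j^\infty=L_j$, and $\Phi_j^\infty$ traverses $\Gamma_j+c_j$ at constant speed.

The $L^2$ norms of the $\Phi_j'$ converge to the norm of their weak limit, so the derivatives converge strongly. Hence $\Phi_j-\Phi_j(0)$ converges uniformly in norm. Since $e(s)\to0$ for some $s$, the sequence $\Phi_1(0)$ is precompact, so it also converges in norm.

Reverse the heads where necessary, subtract the $c_j$, and rescale their domains to $[0,L_j]$. Each $t_j$ is still a monotone function of $h_j$. We now have $\Phi_j=\Gamma_j+w_j$, with constant speed $V_j=\Lambda_j/L_j\le2$, and

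$$T=\sum_j\int_0^{L_j}\|w_j'\|^2\to0,\qquad X=T+\sum_j\sup\|w_j\|\to0.$$

Put $\xi_j(s)=\Phi_j(t_j(s))-\Gamma_j(s_j)$, so that $\sum_j\xi_j=e$. By (5),

$$|t(s)-s|\le C\big(X+\|e(s)\|\big).\tag{12}$$

### C.2. Bounding the Recovery Error

**Step 1 (Regular parameters).** Let $\kappa\le1/4$ be a small constant, fixed in Step 2. Define the closed set

$$U_j=\{t:\ \|w_j(t)-w_j(t')\|\le\kappa|t-t'|\text{ for all }t'\in[0,L_j]\}.$$

By the Hardy–Littlewood maximal inequality, its complement has measure at most $CT/\kappa^2$. Let $\omega_j(t)=\operatorname{dist}(t,U_j)$. Passing through a nearest point of $U_j$ gives

$$\|w_j(t)-w_j(t')\|\le\kappa|t-t'|+2\kappa\,\omega_j(t).\tag{13}$$

For every interval $I\subset[0,L_j]$,

$$\Pr\big(t_j(s)\in I,\ \|e(s)\|\le|I|\big)\le C|I|.$$

To see this, cover the possible values of $t(s)$ by $C|I|^{1-D}$ cubes of side $|I|$. By (5), the points of the event that map to one cube form a set of diameter at most $C|I|$.

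Now sum over the components $I$ of the complement of $U_j$. On such a component $\omega_j\le|I|$, so

$$\mathbb E\,\omega_j(t_j(s))^2\le\mathbb E\|e\|^2+C\sum_I|I|^3\le C\big(\mathcal E+\kappa^{-6}T^3\big).\tag{14}$$

**Step 2 (Four-point differences).** Divide each $[0,L_i]$ into $n_0\ge7$ equal intervals, where $4L_{\max}/n_0\le\ell_0$. Call two cells of the resulting grid *adjacent* if their indices differ by $2$ or $3$ in every coordinate. Points $s,s'$ in adjacent cells satisfy $L_i/n_0\le|s_i-s_i'|\le\ell_0$ for all $i$.

Fix $j$, and let $s^a=(s_j,s'_{-j})$ and $s^b=(s_j',s_{-j})$. Then

$$\Gamma(s)+\Gamma(s')=\Gamma(s^a)+\Gamma(s^b).\tag{15}$$

Let $B$ be the sum of $\|e\|+\sum_k\omega_k(t_k)$ over these four points. We claim that

$$\|\xi_j(s)-\xi_j(s')\|\le CB.\tag{16}$$

The $\xi_j$ are bounded, so we may assume that $B$ is smaller than a constant depending on $\kappa$. By (12), the vector $t$ is then within $\kappa$ of its argument at all four points.

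For each $k$, one of $s^a,s^b$ shares its $k$th coordinate with $s$, and the other shares it with $s'$. Let $\Delta_k$ be $t_k(s)$ minus the value of $t_k$ at the former point. Let $\Delta_k'$ be $t_k(s')$ minus its value at the latter.

By (13), the corresponding differences of head outputs are

$$\Delta_k\Gamma_k'(s_k)+O(\kappa|\Delta_k|+B)\qquad\text{and}\qquad\Delta_k'\Gamma_k'(s_k')+O(\kappa|\Delta_k'|+B).$$

By (15), the sum of all these differences is $O(B)$. Inequality (6) therefore gives

$$|\Delta|+|\Delta'|\le C\kappa\big(|\Delta|+|\Delta'|\big)+CB,$$

where $C$ does not depend on $\kappa$. Fix $\kappa$ so that $C\kappa\le1/2$. Then $|\Delta|+|\Delta'|\le CB$.

It follows that $\xi_j(s)=\xi_j(s^a)+O(B)$, and that $\xi_k(s^a)=\xi_k(s')+O(B)$ for $k\ne j$. Since $\sum_k\xi_k=e$, we also have $\xi_j(s^a)=\xi_j(s')+O(B)$. This proves (16).

**Step 3 (Chaining).** In one dimension the adjacency graph is connected and contains the odd cycle $0,2,4,6,3,0$. Hence the graph on the $D$-dimensional cells is connected.

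Join any two cells by a path, and draw independent uniform points in the cells along it. All points entering (16) then have bounded densities. By (4), (14) and the triangle inequality,

$$\mathbb E\|\xi_j-\mathbb E\xi_j\|^2\le C(\mathcal E+T^3).$$

Subtract $\mathbb E\xi_j-D^{-1}\mathbb Ee$ from head $j$. These vectors sum to zero, and they tend to zero by (12). The translation leaves $e$, $T$ and $U_j$ unchanged, and the new $X$ still tends to zero. From now on we use the translated heads, for which

$$\mathbb E\|\xi_j\|^2\le C(\mathcal E+T^3).\tag{17}$$

**Step 4 (A monotone decoder).** For $t\in U_j$, let $\Gamma_j(\sigma(t))$ be a point of the source curve nearest to $\Phi_j(t)$. By (5), $|\sigma(t)-t|\le CX$.

Suppose that $t<t'$ lie in $U_j$ and $\sigma(t)>\sigma(t')$. All four numbers are then within $CX$ of each other. By the definition of $U_j$, for small $X$,

$$\big\langle\Phi_j(t')-\Phi_j(t),\ \Gamma_j(\sigma(t'))-\Gamma_j(\sigma(t))\big\rangle<0.$$

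But adding the two nearest-point inequalities shows that this inner product is nonnegative. So $\sigma$ is nondecreasing on $U_j$.

Extend $\sigma$ by evaluating it at the nearest point of $U_j$, taking the left one in a tie. The extension is nondecreasing, and (5) gives

$$|\sigma(t_j(s))-s_j|\le C\big(\|\xi_j(s)\|+\omega_j(t_j(s))\big).$$

With (14) and (17), we obtain

$$\operatorname{Err}(h)\le C(\mathcal E+X^3).\tag{18}$$

### C.3. Bounding the Distance Between the Curves

We prove that

$$X=O\big(\mathcal E^{1/3}+\eta_+\big).\tag{19}$$

Otherwise, along a subsequence, $X>0$, $\mathcal E=o(X^3)$ and $\eta_+=o(X)$.

Let $\psi_k(a)$ be the distance from $\Gamma_k(a)$ to the image of $\Phi_k$. Let $\bar t_k(a)$ be the smallest parameter attaining it. The function $\psi_k$ is $1$-Lipschitz and at most $X$, and $|\bar t_k(a)-a|\le CX$.

For a sufficiently large constant $C_0$, put

$$W_k(a)=\int_{|t-a|\le C_0X}\|w_k'(t)\|\,dt.$$

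Since $\psi_k(s_k)\le\|\xi_k(s)\|$, inequality (17), Fubini's theorem and Cauchy–Schwarz give

$$\int_0^{L_k}(\psi_k+W_k)=O(X^{3/2}).\tag{20}$$

**Step 1 (Each head passes close to its whole source curve).** We show that $\sup\psi_j=o(X)$ for every $j$. If not, there is $\theta>0$ such that, along a subsequence, $\psi_j\ge\theta X$ on an interval $I$ of length $\theta X$.

Let $S$ be uniform on the product of $I$ with a fixed cube of side at most $\ell_0$ in the other coordinates. Then $\mathbb E\|e(S)\|^2=O(\mathcal E/X)=o(X^2)$. By (12), $|t(S)-S|\le CX$ with probability tending to one.

For $k\ne j$, put $\Delta_k=t_k(S)-\bar t_k(S_k)$. On the event just described,

$$\xi_k(S)=\Delta_k\Gamma_k'(S_k)+O\big(X^2+\psi_k(S_k)+W_k(S_k)\big).$$

By (20), the remainder is $o_P(X)$. Hence $Z=\Phi_j(t_j(S))$ satisfies

$$Z=\Gamma_j(S_j)-\sum_{k\ne j}\Delta_k\Gamma_k'(S_k)+o_P(X).$$

Since $\|Z-\Gamma_j(S_j)\|\ge\theta X$, we have $\max_{k\ne j}|\Delta_k|\ge\theta X/D$ with probability tending to one.

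Let $(S',Z')$ be an independent copy. Linearize $\Gamma_j$ on $I$ and apply (6). This gives

$$\|Z-Z'\|\ge c\Big(|S_j-S_j'|+\theta X\min_{k\ne j}|S_k-S_k'|\Big)-o_P(X).$$

The two terms in parentheses are independent. For each fixed $\beta\in(0,1)$, it follows that

$$\Pr(\|Z-Z'\|\le\beta X)\le C\beta^2/\theta^2+o(1).$$

On the other hand, with probability tending to one, $t_j(S)$ lies in a deterministic interval of length $CX$. Divide that interval into $O(1/\beta)$ pieces of length at most $\beta X/2$. By Cauchy–Schwarz, $t_j(S)$ and $t_j(S')$ fall in the same piece with probability at least $c\beta-o(1)$. In that case $\|Z-Z'\|\le\beta X$. For small $\beta$ the two bounds contradict each other.

**Step 2 (Length accounting).** Fix $j$ and drop the subscript. By Step 1, uniformly in $a$,

$$w(\bar t(a))=(a-\bar t(a))\,\Gamma'(a)+o(X).\tag{21}$$

We have $\Gamma''\perp\Gamma'$ and $\|w(a)-w(\bar t(a))\|\le W(a)$. So (20) and (21) imply

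$$\int_0^L|\langle\Gamma'',w\rangle|=o(X).$$

Define $\varphi(t)=t+\langle\Gamma'(t),w(t)\rangle$ and $\mu=V-\langle\Gamma',\Phi'\rangle\in[0,4]$. Then $\varphi'=V-\mu+\langle\Gamma'',w\rangle$, and $\varphi(\bar t(a))=a+o(X)$ by (21). Integrating $\varphi'$ gives, uniformly in $a$,

$$a=V\big(\bar t(a)-\bar t(0)\big)-\int_{\bar t(0)}^{\bar t(a)}\mu+o(X).\tag{22}$$

At $a=L$ this reads

$$\Lambda-L=V\bar t(0)+V\big(L-\bar t(L)\big)+\int_{\bar t(0)}^{\bar t(L)}\mu+o(X).\tag{23}$$

The first three terms on the right are nonnegative. Hence $\Lambda_j\ge L_j-o(X)$ for every $j$. Since $\eta_+=o(X)$ and $\Lambda_j\to L_j>0$, it follows that $\Lambda_j=L_j+o(X)$ for every $j$.

Thus $V=1+o(X)$. By (23), the quantities $\bar t(0)$, $L-\bar t(L)$ and $\int_0^L\mu$ are all $o(X)$. The identity $\|w'\|^2=(V-1)^2+2\mu$ then gives $T=o(X)$.

Finally, (22) gives $\bar t(a)=a+o(X)$ uniformly. Hence

$$\|w(a)\|\le2|a-\bar t(a)|+\psi(a)=o(X).$$

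We conclude that $X=o(X)$, a contradiction. This proves (19).

### C.4. Completing the Proof

Expanding $\|\Gamma_j'+w_j'\|^2=V_j^2$ and integrating by parts gives

$$(V_j^2-1)L_j=\int\|w_j'\|^2+2\big[\langle\Gamma_j',w_j\rangle\big]_0^{L_j}-2\int\langle\Gamma_j'',w_j\rangle=O(X).$$

Hence $|\eta|=O(X)$. Together with (18) and (19), this yields $\operatorname{Err}+\eta_-^3=O(\mathcal E+\eta_+^3)$ along the subsequence, as required. ∎

## Appendix D. Proof of Lemma 3.5

Pass to a subsequence, relabel the features, and change their signs where necessary. We may then assume that $\sigma_j(h_j(s))\to s_j$ on a set $\Omega_0$ of full measure, with nondecreasing $\sigma_j$. Apply Appendix A.3, and assume also that $e\to0$ on $\Omega_0$.

If $s,s'\in\Omega_0$ and $s_j<s_j'$, then eventually $h_j(s)<h_j(s')$, and so $t_j(s)\le t_j(s')$. Pass to a further subsequence along which $t$ converges on a countable dense set $\Omega_1\subset\Omega_0$. For $0<a<L_j$, define the nondecreasing function

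$$\tau_j(a)=\sup\{\lim t_j(s'):\ s'\in\Omega_1,\ s_j'<a\}.$$

By the order relation above, $t_j(s)\to\tau_j(s_j)$ whenever $s\in\Omega_0$ and $s_j$ is a continuity point of $\tau_j$. Taking weak limits gives

$$\sum_j\big(\Phi_j^\infty(\tau_j(s_j))-\Gamma_j(s_j)\big)=0\qquad\text{for almost every }s.$$

By Fubini's theorem, each summand is almost everywhere constant. The image of $\Phi_j^\infty$ therefore contains a translate of $\Gamma_j$. Hence $\Lambda_j^\infty\ge L_j$. ∎

## Appendix E. Proof of Theorem 3.6

Let $\widehat{\mathcal E}(r)=\widehat{\mathcal L}(r)-\widehat{\mathcal L}(r^\star)$ and $\bar J=\min(J^\star,J^\sharp)$. We use whichever of the following two bounds corresponds to the minimum in the definition of $\varepsilon$. Each holds with probability at least $1-\delta$.

The loss is $1$-Lipschitz, and its range has length $\alpha$. Symmetrization, contraction and McDiarmid's inequality give

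$$\sup_{r\in\mathcal R}|\widehat{\mathcal L}(r)-\mathcal L(r)|\le2\mathfrak R_N+\alpha\sqrt{\ln(2/\delta)/(2N)}.$$

Alternatively, the excess loss of $r$ is bounded by $\alpha$ and has second moment at most $C\mathcal E(r)$, by (4). Bernstein's inequality on a $1/N$-net gives

$$|\widehat{\mathcal E}(r)-\mathcal E(r)|\le\tfrac12\mathcal E(r)+C\ln(2\mathcal N/\delta)/N\qquad\text{for all }r\in\mathcal R.$$

In either case, compare $\widehat r$ with the learners in the definition of $\nu$, and use $J\ge J_p$. We obtain

$$\tfrac12\mathcal E(\widehat r)+\lambda\big(J_p(\widehat r)-\bar J\big)\le C\varepsilon.\tag{24}$$

**Part (a).** Here $\bar J=J^\star$. By (24), $\eta_+\le C\varepsilon/\lambda$. By Lemma 3.4, $\eta_-\le C\mathcal E^{1/3}$, since $\eta_+=0$ whenever $\eta_->0$. Young's inequality gives

$$\tfrac12\mathcal E\le C\varepsilon+C\lambda\mathcal E^{1/3}\le C\varepsilon+\tfrac14\mathcal E+C\lambda^{3/2}.$$

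Thus $\mathcal E\le C(\varepsilon+\lambda^{3/2})$. Substituting the bounds on $\mathcal E$ and $\eta_+$ into (3) proves (a).

**Part (b).** Here $\bar J=J^\sharp<J^\star$. By (24),

$$\mathcal E(\widehat r)\le C(\varepsilon+\lambda),\qquad J_p(\widehat r)\le J^\sharp+C\varepsilon/\lambda.$$

The first inequality is the claimed risk bound. Suppose that no constant $c$ gives the lower bound on the error. Then there is a sequence of learners satisfying both inequalities, with $\lambda\to0$, $\varepsilon/\lambda\to0$ and $\operatorname{Err}\to0$. Along it, $\mathcal E\to0$ and $\limsup J_p\le J^\sharp$. Lemma 3.5 gives a subsequence with $\lim J_p\ge J^\star>J^\sharp$, a contradiction. ∎
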